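# Whose Preference Is Recovered from Inconsistent Choices?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When choices violate GARP, preferences are commonly estimated by minimizing a measure of irrationality. We show that the experimenter can dictate the result. For every smooth convex preference there is a random design of linear budgets under which the Varian, swaps, minimum cost, and minimum mistakes estimators all converge almost surely to that preference. One design works for every subject whose errors have a positive continuous density, whatever her tastes and however rarely she errs. Ordinary designs are not safe either. The minimum mistakes estimator can approach a Lipschitzian preference only if revealed preferences cancel exactly along its indifference surfaces, and for generic designs no preference has this property. The fault lies with the estimators: if better bundles are chosen more often, the subject's own preference can be recovered from any dense sequence of budgets.

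> *What we observe is not nature in itself but nature exposed to our method of questioning.*
>
> Werner Heisenberg (1958)

## 1 Introduction

A consumer who never errs reveals her preference. Her choices satisfy the Generalized Axiom of Revealed Preference (GARP; Afriat, 1967) and, under regularity conditions, the preferences that rationalize them converge to hers along any dense sequence of budgets (Mas-Colell, 1978). Actual subjects err. The standard response is to charge each candidate preference for the revealed preferences it contradicts. The smallest charge serves as a measure of decision-making quality, and the candidate attaining it serves as an estimate of tastes.

Ugarte (2023) raises the question on which both uses depend: is the best-fitting preference the subject's own? He shows that, for his Minimum Mistakes (MM) estimator, the answer is asymptotically yes when revealed preferences are *reliable*, meaning that between any two ranked regions they point the right way more often than the wrong way. Reliability concerns the subject and the experiment together. We ask how much of the estimate comes from each.

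Our main result is that all of it can come from the experiment. Take any smooth convex preference, called the target. Start from a full-support distribution of budgets and tilt it slowly toward the budgets the target dislikes. Then the MM estimator converges almost surely to the target. So do the estimators derived from the indices of Varian (1990), Apesteguia and Ballester (2015), and Dean and Martin (2016). The design uses no information about the subject, who may choose optimally with probability arbitrarily close to one. Nor does it hide any budgets: every open set of prices receives $N^{1-o(1)}$ of the first $N$ observations.

We then consider an experimenter with no such intention. We show that the MM estimator can approach a Lipschitzian preference only if, between any two indifferent bundles, revealed preferences run in both directions with exactly equal probability. Thus the knife-edge part of reliability is necessary. For generic designs no preference satisfies it. With three or more goods and a design that has a largest budget, it fails for every subject with a positive continuous choice density. In these cases the MM index stays strictly below the distance between the subject's choices and any Lipschitzian preference, including her own.

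Finally, the information is in the data. If better bundles on a budget frontier are chosen more often, a variant of the swaps estimator recovers the subject's preference along every dense sequence of budgets. For a logit subject, a single data set can therefore lead this estimator to her preference and the four standard ones to the experimenter's.

### 1.1 Related Literature

The closest paper is Ugarte (2023). We do not contradict his consistency theorem. We determine how restrictive its hypothesis is and what happens without it. His argument builds on Chambers et al. (2021), who study binary menus. There, both directions of a comparison come from one menu, so reliability is a property of the subject alone. With budgets, the two directions come from different menus, whose frequencies the experimenter sets.

Apesteguia and Ballester (2015) show that the swaps index recovers the preference of a subject who chooses better alternatives more often, and Lu and Netzer (2023) extend this to consumer choice. Section 5 uses their identification idea. Halevy et al. (2018) use rationality indices to estimate parametric preferences. Chen et al. (2024) show that the standard losses usually have no nonparametric minimizer, and propose a robust preference based on near-minimizers. Their impossibility results concern finite data sets, without a statistical model of errors. We know of no earlier result showing that the limits of these estimators can be prescribed.

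Our results have analogues elsewhere. Becker (1962) observed that budget constraints can make random choices look rational. In spatial voting, Plott (1967) showed that majority equilibrium requires an exact symmetry, and McKelvey (1976) showed that without such an equilibrium an agenda setter can reach any outcome. The perturbation behind Theorem 2 is in the spirit of Goh's (1966) condition in optimal control.

Section 2 gives the setup. Section 3 presents the main result, Section 4 studies fixed designs, and Section 5 recovers the subject's preference. Section 6 concludes. All proofs are in the appendices.

## 2 Setup

### 2.1 Choice Environment

There are $K\ge2$ goods and income is normalized to one. A price vector $p\in\mathbb R^K_{++}$ defines the budget set $B(p)=\{x\in\mathbb R^K_+:p\cdot x\le1\}$, with frontier $F(p)=\{x\in\mathbb R^K_+:p\cdot x=1\}$. The data are $(p^i,x^i)_{i\le N}$, with $x^i\in F(p^i)$.

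We write $\ell_p$ for the uniform probability on $F(p)$, $|A|$ for Lebesgue measure, $\mathbf 1$ for the vector of ones, and $e_k$ for the unit vectors. As usual, $x>y$ means $x\ge y$ and $x\ne y$, while $x\gg y$ means strict inequality in every coordinate. The expenditure shares $s_k=p_kx_k$ of an interior choice lie in the open simplex $\Sigma$, whose uniform probability is denoted $ds$.

### 2.2 Preferences

Let $\mathcal C$ be the set of preferences on $\mathbb R^K_+$ represented by a continuous $u$ such that $u(x)>u(y)$ whenever $x>y\gg0$. We write $\succsim^n\to\succsim$ if, for all $a,b\gg0$ with $a\succ b$, we have $a\succ^nb$ for large $n$. This is closed convergence on $\mathbb R^K_{++}$. By monotonicity it suffices to check rational $a$ and $b$, and the threshold for $n$ is uniform on compact sets of such pairs.

**Definition 1.** A preference in $\mathcal C$ is *Lipschitzian* if it has a continuous representation $u$ with the following property. On each compact subset of $\mathbb R^K_{++}$, $u$ is Lipschitz and there is $\delta>0$ such that $u(x)-u(y)\ge\delta\|x-y\|$ whenever $x\ge y$.

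This is the utility form of the condition in Mas-Colell (1977) and Ugarte (2023).

### 2.3 Data Generating Process

The agent has a preference $\succsim^\star\in\mathcal C$ and a choice rule $\rho$. Given the past and the current budget $p$, she draws her choice from the probability $\rho(\cdot|p)$ on $F(p)$. A *design* is a rule for drawing budgets. Throughout, we assume that any mistake is possible.

**Assumption 1.** There is a jointly continuous and positive function $f(x|p)$, defined for $x\in F(p)$ with $x\gg0$, such that $\rho(dx|p)\ge f(x|p)\,\ell_p(dx)$.

If equality holds, we say that the agent *has a density*. A *logit* agent has density proportional to $e^{\beta u^\star(x)}$, where $u^\star$ is her utility and $\beta>0$ her precision. Assumption 1 also covers an agent who optimizes with probability $1-\varepsilon$ and otherwise chooses uniformly, for any $\varepsilon>0$.

If the agent has a density and budgets are i.i.d. with density $\pi$, then bundles and shares have joint density

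$$m(x,s)=\pi(p)f(x|p)\prod_k\frac{s_k}{x_k^2},\qquad p_k=\frac{s_k}{x_k}.\tag{1}$$

The density of choices is $\bar m(x)=\int m(x,s)\,ds$.

**Definition 2.** Let $(p,x)$ and $(p',y)$ be independent observations from an i.i.d. design. Revealed preferences are *reliable* for $\succsim$ if, whenever $A$ and $A'$ are nonempty open sets and every bundle in $A$ is strictly preferred to every bundle in $A'$,

$$\Pr(x\in A,\ y\in A',\ p\cdot y<1)>\Pr(x\in A,\ y\in A',\ p'\cdot x\le1).$$

Reliability for $\succsim^\star$ is Assumption 4 of Ugarte (2023). We do not impose it.

### 2.4 Measures of Rationality

We study three kinds of loss.

- An *efficiency loss* is
$$Q_N(\succsim)=\sum_i\phi\Big(1-\min_{y\succsim x^i}p^i\cdot y\Big),$$
where $\phi$ is continuous and strictly increasing on $[0,1]$ and $\phi(0)=0$. These losses generate the Varian index with additive aggregators (Halevy et al., 2018).
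- The *swaps loss* (Apesteguia & Ballester, 2015; Chen et al., 2024) is
$$Q_N(\succsim)=\sum_i\big|\{y\in B(p^i):y\succsim x^i\}\big|.$$
- A *counting loss* is
$$Q_N(\succsim)=\sum_{i,j}\psi(1-p^i\cdot x^j)\,\mathbb 1\{x^j\succsim x^i\},$$
where $\psi$ vanishes on $(-\infty,0]$ and is positive and Lipschitz on $(0,1]$. The *MM loss* has $\psi=1$ on $(0,1]$. The minimum cost loss of Dean and Martin (2016) has $\psi(t)=t$ there.

The corresponding index is $\inf_{\mathcal C}Q_N$, up to a normalization that does not depend on the preference.

**Definition 3.** An *estimator* is any $\succsim^N\in\mathcal C$ with $Q_N(\succsim^N)\le\inf_{\mathcal C}Q_N+1$.

The tolerance allows for the infimum not being attained. Ugarte (2023) minimizes over a uniformly Lipschitzian class, but assumes that this class attains the unrestricted minimum (his Assumption 6), which is the one he computes. His estimator is therefore covered.

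## 3 The Experimenter's Preference

A *target* is a convex preference $\succsim^\circ\in\mathcal C$ with a continuous representation $w$ that is continuously differentiable on $\mathbb R^K_{++}$, with $\nabla w\gg0$ there. Normalize $w(0)=0$, and let $v(p)=\max_{B(p)}w$ be its indirect utility.

Fix any probability $\pi_0$ with full support on $\mathbb R^K_{++}$ and $\int|B(p)|^2d\pi_0<\infty$, such as a lognormal. For $\lambda\ge0$ define

$$\pi_\lambda(dp)=\frac{e^{-\lambda v(p)}}{Z(\lambda)}\,\pi_0(dp),\tag{2}$$

where $Z(\lambda)$ is the normalizing constant. Neither the agent nor the loss appears in (2).

**Theorem 1.** *Fix a target $\succsim^\circ$. The following statements hold for every agent satisfying Assumption 1 and every efficiency, swaps, or counting loss.*

1. *Draw the budgets independently, with $p^i\sim\pi_{\lambda_i}$ and $\lambda_i=\sqrt{\log i}$. Almost surely, every sequence of estimators satisfies $\succsim^N\to\succsim^\circ$.*
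2. *Fix finitely many pairs of interior bundles strictly ranked by the target. If $\lambda$ is large enough and budgets are i.i.d. from $\pi_\lambda$, then almost surely, for all large $N$, every estimator ranks these pairs as the target does.*

The proof is in Appendix A. Its idea comes from duality. Among the budgets that contain a bundle $z$, the target's least favorite is the one at which it would choose $z$. The design makes budgets near this one far more frequent than the others containing $z$. So when the agent lands near $z$, on purpose or by accident, she nearly always faces prices at which the target would have done the same. The losses respond to the distribution of prices given choices, while her tastes are in the distribution of choices given prices.

*Remark 1.* Under the design in part 1, the share of observations concentrates on the target's least preferred budgets. Still, every nonempty open set of prices receives $N^{1-o(1)}$ observations (Lemma 1).

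*Remark 2.* The proof is unchanged if candidates must also be strictly monotone on the boundary of $\mathbb R^K_+$. Since it covers all near-minimizers, it also applies to the robust preference of Chen et al. (2024). For the efficiency and swaps losses, each strict comparison of interior bundles made by the target eventually becomes robust.

### 3.1 An Exact Example

Reliability can even hold exactly for the wrong preference. For a logit agent, let $I(p)=\int e^{\beta u^\star}d\ell_p$. By (1), the distribution of prices given a choice depends on $u^\star$ and $\pi$ only through the ratio $\pi/I$. In this distribution, a budget she values highly looks the same as a budget that is rarely offered.

**Proposition 1.** *Let $K=2$. Take a logit agent with any precision and with $u^\star(x)=-\alpha_1x_1^{1-\gamma}-\alpha_2x_2^{1-\gamma}$, where $\alpha_1,\alpha_2>0$ and $\gamma>1$. Then $I$ is integrable. If budgets are i.i.d. with density proportional to $I$, revealed preferences are reliable for the preference represented by $x_1x_2$. Minimizers of the MM loss over any subset of $\mathcal C$ containing that preference converge to it almost surely.*

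The proof is in Appendix B. If the goods are Arrow securities, this agent has arbitrary beliefs and any relative risk aversion above one. She is estimated to have equal beliefs and logarithmic utility, even within a correctly specified parametric family that includes the logarithmic case.

## 4 Fixed Designs

In this section the agent has a density and budgets are i.i.d. with density $\pi$.

### 4.1 A Necessary Condition

Fix a counting loss. For independent observations $(p,x)$ and $(p',y)$, its population value is

$$R(\succsim)=\mathbb E\big[\psi(1-p\cdot y)\,\mathbb 1\{y\succsim x\}\big].$$

Almost surely, $N^{-2}Q_N\to R$ uniformly on $\mathcal C$ (Appendix B). Define

$$q(x,y)=\frac1{\bar m(x)}\int\psi\Big(1-\sum_ks_k\frac{y_k}{x_k}\Big)m(x,s)\,ds,\qquad D(x,y)=q(x,y)-q(y,x).\tag{3}$$

For the MM loss, $q(x,y)$ is the probability that $x$, when chosen, is directly revealed strictly preferred to $y$. Call an open set $O\subset\mathbb R^K_{++}$ *regular* if $0<\bar m<\infty$ on $O$ and $q$ is continuous at all pairs of distinct points of $O$.

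**Definition 4.** A preference is *balanced* if $D(x,y)=0$ whenever $x\sim y$ and both lie in one regular set.

For the MM loss, reliability implies balance. Shrinking the sets in Definition 2 gives $D(x,y)\ge0$ when $x\succ y$, and an indifferent pair can be approached from either side. The next result shows that this implication of reliability cannot be dispensed with.

**Theorem 2.** *If $\succsim$ is Lipschitzian and not balanced, there is a Lipschitzian $\succsim'$ with $R(\succsim')<R(\succsim)$. Almost surely, every Lipschitzian limit point of a sequence of estimators is balanced.*

The proof, in Appendix C, reorders the bundles in a thin layer around one indifference surface. Any imbalance within the layer can be exploited without affecting comparisons outside it.

### 4.2 Failure of Convergence

Call $\pi$ *smooth* if it is positive and $m$ is Lipschitz on $C\times\Sigma$ for every compact $C\subset\mathbb R^K_{++}$. It suffices that $\pi f$ be a positive, bounded, and Lipschitz function of prices and shares. We measure the distance between designs by $\sup|\log\pi-\log\pi'|$.

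Say that $\pi$ *has a largest budget* $\underline p\gg0$ if it vanishes outside $\{p\ge\underline p\}$ and, within that set, is continuous and positive near $\underline p$. This is the case when the intercepts of the budget set are drawn independently and uniformly from an interval.

**Theorem 3.** *Fix any agent who has a density. No preference in $\mathcal C$ is balanced in either of the following cases:*

1. *the loss is any counting loss, and $\pi$ belongs to a certain open and dense subset of the smooth designs;*
2. *the loss is the MM loss, $K\ge3$, and $\pi$ has a largest budget.*

*In both cases, almost surely, no sequence of estimators has a Lipschitzian limit point, and*

$$\lim_NN^{-2}\inf_{\mathcal C}Q_N<\lim_NN^{-2}Q_N(\succsim)\quad\text{for every Lipschitzian }\succsim.$$

The proof is in Appendix D. For a generic design, then, revealed preferences are reliable for no preference at all. If $\succsim^\star$ is Lipschitzian, minimizing over a fixed class still misses it whenever the class contains the improvement given by Theorem 2. Case 2 needs no genericity. It rests on a difference between two goods and three: the center of a segment bisects it, but a line through the center of a triangle need not.

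For the other losses, no fixed design is safe for all agents, even if mistakes are well behaved.

**Proposition 2.** *Fix an efficiency or swaps loss and an i.i.d. design with $\mathbb E|B(p)|<\infty$. There is an agent with a smooth, strictly concave utility $u^\star$ and density proportional to $e^{\beta(p)u^\star(x)}$, with $\beta$ continuous and positive, such that almost surely $\succsim^\star$ is not a limit point of any sequence of estimators.*

The proof is in Appendix E. Unlike the agents in Theorems 1 and 3, the one constructed there must be allowed to have low precision.

## 5 Recovering the Agent's Preference

The following assumption restricts only the agent. Logit agents and the agents in Proposition 2 satisfy it.

**Assumption 2.** The agent has a density, and $f(x|p)>f(y|p)$ for all interior $x,y\in F(p)$ with $x\succ^\star y$.

This is the monotonicity idea of Apesteguia and Ballester (2015) and Lu and Netzer (2023), imposed on the frontier. It cannot hold on the whole budget set for our agents, because they never choose the cheaper bundles that are better than their mistakes. This is why the swaps loss is vulnerable to Theorem 1, and it suggests counting swaps on the frontier only.

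Fix a positive reference density $\bar\pi$ on $\mathbb R^K_{++}$ and a sequence $(r^n)$ whose empirical distribution converges weakly to $\bar\pi$. Set $i_0=0$, and let $i_n$ be the first index after $i_{n-1}$ with $\|p^{i_n}-r^n\|<1/n$. The *frontier loss* is

$$S_n(\succsim)=\frac1n\sum_{j\le n}\ell_{p^{i_j}}\big(\{y:y\succsim x^{i_j}\}\big).$$

**Theorem 4.** *Suppose Assumption 2 holds. Take any design, possibly dependent on past choices, whose budgets are almost surely dense in $\mathbb R^K_{++}$. Almost surely, $S_n(\succsim^\star)-\inf_{\mathcal C}S_n\to0$, and every sequence in $\mathcal C$ with $S_n(\succsim^n)-\inf_{\mathcal C}S_n\to0$ converges to $\succsim^\star$.*

The proof is in Appendix F. It requires neither convexity nor a Lipschitz condition. By Remark 1, the theorem applies to the designs of Theorem 1. The minimized loss converges to the expected share of the frontier that the agent truly prefers to her choice, when prices follow $\bar\pi$. It therefore measures the distance from her choices to her own preference, as Ugarte (2023) asks, and its limit does not depend on the design.

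## 6 Concluding Remarks

Without errors, a dense sequence of budgets is enough to recover a regular preference, and it does not matter how often each budget appears. With arbitrarily rare errors, those frequencies can determine the entire limit of the standard nonparametric estimators. Their use for welfare analysis therefore needs an argument about the design as well as one about the subject.

Our results are asymptotic and do not measure the distortion in an experiment with fifty choices. They also do not cover the indices of Afriat (1973) and Houtman and Maks (1985). They do suggest a check for applied work: reweight the budgets and see whether the estimated preference moves.

## References

Afriat, S. N. (1967). The construction of utility functions from expenditure data. *International Economic Review*, *8*(1), 67–77.

Afriat, S. N. (1973). On a system of inequalities in demand analysis: An extension of the classical method. *International Economic Review*, *14*(2), 460–472.

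Apesteguia, J., & Ballester, M. A. (2015). A measure of rationality and welfare. *Journal of Political Economy*, *123*(6), 1278–1310.

Becker, G. S. (1962). Irrational behavior and economic theory. *Journal of Political Economy*, *70*(1), 1–13.

Blum, J. R. (1955). On the convergence of empiric distribution functions. *Annals of Mathematical Statistics*, *26*(3), 527–529.

Chambers, C. P., Echenique, F., & Lambert, N. S. (2021). Recovering preferences from finite data. *Econometrica*, *89*(4), 1633–1664.

Chen, Y., Lanier, J., & Quah, J. K.-H. (2024). *Goodness-of-fit and utility estimation: What's possible and what's not*. arXiv:2405.08464.

Dean, M., & Martin, D. (2016). Measuring rationality with the minimum cost of revealed preference violations. *Review of Economics and Statistics*, *98*(3), 524–534.

Goh, B. S. (1966). Necessary conditions for singular extremals involving multiple control variables. *SIAM Journal on Control*, *4*(4), 716–731.

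Halevy, Y., Persitz, D., & Zrill, L. (2018). Parametric recoverability of preferences. *Journal of Political Economy*, *126*(4), 1558–1593.

Heisenberg, W. (1958). *Physics and Philosophy*. Harper.

Houthakker, H. S. (1950). Revealed preference and the utility function. *Economica*, *17*(66), 159–174.

Houtman, M., & Maks, J. (1985). Determining all maximal data subsets consistent with revealed preference. *Kwantitatieve Methoden*, *19*, 89–104.

Lu, M., & Netzer, N. (2023). *The swaps index for consumer choice*. Working paper, University of Zurich.

Mas-Colell, A. (1977). The recoverability of consumers' preferences from market demand behavior. *Econometrica*, *45*(6), 1409–1430.

Mas-Colell, A. (1978). On revealed preference analysis. *Review of Economic Studies*, *45*(1), 121–131.

McKelvey, R. D. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory*, *12*(3), 472–482.

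Plott, C. R. (1967). A notion of equilibrium and its possibility under majority rule. *American Economic Review*, *57*(4), 787–806.

Ugarte, C. (2023). *Preference recoverability from inconsistent choices*. Working paper, University of California, Berkeley.

Varian, H. R. (1990). Goodness-of-fit in optimizing models. *Journal of Econometrics*, *46*(1–2), 125–140.

## A Proof of Theorem 1

We treat both parts together. Either $\lambda_i=\sqrt{\log i}$ or $\lambda_i$ is constant, and we write $\lambda=\lim\lambda_i\in[0,\infty]$. Let

$$\mu_0(dp,dx)=\pi_0(dp)\rho(dx|p),\qquad G_N(t)=\sum_{i\le N}\frac{e^{-\lambda_it}}{Z(\lambda_i)}.$$

The function $G_N$ is nonincreasing.

**Lemma 1.** *For $t\ge0$ and $\kappa>0$, we have $G_N(t)\ge N^{1-o(1)}$ and $\limsup_NG_N(t+\kappa)/G_N(t)\le e^{-\lambda\kappa}$. For each $h\in L^2(\mu_0)$, almost surely,*

$$\sum_{i\le N}h(p^i,x^i)=\int h(p,x)\,G_N(v(p))\,d\mu_0+o(N^{3/4}).$$

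*Proof.* Since $v\ge0$, we have $Z\le1$, so $G_N(t)\ge Ne^{-\lambda_Nt}$. The $i$-th terms of $G_N(t+\kappa)$ and $G_N(t)$ have ratio $e^{-\lambda_i\kappa}$ and the sums diverge, which gives the second claim.

Full support gives $Z(\lambda_i)\ge e^{-\lambda_i}\pi_0(v<1)>0$. Hence $\operatorname{Var}h(p^i,x^i)=O(e^{\lambda_i})$, and $\sum_ii^{-3/2}\operatorname{Var}h(p^i,x^i)<\infty$. Kolmogorov's strong law for independent variables gives the last claim. ∎

For $z\gg0$, let $p(z)=\nabla w(z)/(\nabla w(z)\cdot z)$. Part 3 of the next lemma is the classical chain construction (Houthakker, 1950).

**Lemma 2.**

1. *If $p(z)\cdot y<1$ then $w(y)<w(z)$. Moreover, $v(p(z))=w(z)$.*
2. *If $V$ is an open neighborhood of $p(z)$, then $\inf\{v(p):p\cdot z\le1,\ p\notin V\}>w(z)$.*
3. *If $a,b\gg0$ and $a\succ^\circ b$, there are interior bundles $a=a^0,\dots,a^n=b$ with $p(a^j)\cdot a^{j+1}<1$ for all $j<n$.*

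*Proof.* By convexity, $w(y)\ge w(z)$ implies $\nabla w(z)\cdot(y-z)\ge0$. Together with continuity, this proves part 1.

Suppose part 2 fails. Then there is a bounded sequence of prices outside $V$, each affording $z$, along which $v\to w(z)$. Let $\hat p\ge0$ be a limit point, so $\hat p\ne p(z)$ and $\hat p\cdot z\le1$. There is $y$ near $z$ with $\hat p\cdot y<1$ and $w(y)>w(z)$. Indeed, if $\hat p\cdot z<1$ we can take $y\gg z$, and otherwise $\hat p$ and $\nabla w(z)$ are linearly independent. So $v\ge w(y)>w(z)$ along a subsequence, a contradiction.

For part 3, take $b'=(1+\delta)b$ with $\delta>0$ and $w(b')<w(a)$. On the segment $z(t)=(1-t)a+tb'$ we have $w\ge w(b')$. Hence there is a unique $r(t)\in(0,1]$ such that $\gamma(t)=r(t)z(t)$ satisfies

$$w(\gamma(t))=(1-t)w(b')+tw(b).$$

By the implicit function theorem $\gamma$ is continuously differentiable. Also $p(a)\cdot\gamma(0)=r(0)<1$ and $\gamma(1)=b$. Finally, $\nabla w(\gamma(t))\cdot\gamma'(t)$ is a negative constant, so for large $k$ we have $p(\gamma(j/k))\cdot\gamma((j+1)/k)<1$ for all $j<k$. ∎

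**Lemma 3.** *Let $a,b\gg0$ and $p(a)\cdot b<1$. There is a finite $\bar\lambda$ such that, if $\lambda\ge\bar\lambda$, then almost surely, for all large $N$, every estimator satisfies $a\succ^Nb$.*

*Proof.* We show that every preference with $b\succsim a$ can be improved by an amount that tends to infinity, uniformly over such preferences.

*Step 1: fixed objects.* Choose $z$ with $0\ll z\ll a$, close enough to $a$ that $\bar p=p(z)$ satisfies $\bar p\cdot b<1$. Define $\eta>0$ by $\bar p\cdot b=1-7\eta$, and let

$$t=w(z),\qquad T=\{y:y\ge z\},\qquad d(p)=(1-p\cdot z)_+,\qquad f_0=f(z|\bar p)/2.$$

If $T\cap B(p)$ is nonempty, it is a translate of $d(p)B(p)$. Therefore

$$|T\cap B(p)|=d(p)^K|B(p)|,\qquad \ell_p(T)=d(p)^{K-1}.\tag{4}$$

Let $V=\{p:|p_k/\bar p_k-1|<\varepsilon\text{ for all }k\}$. Choose $\varepsilon\le\min\{\eta,f_0\eta^K/2\}$ so small that $x\ll a$ and $f(x|p)\ge f_0$ whenever $p\in V$ and $x\in T\cap F(p)$. Call such an observation *favorable*. For $p\in V$ we have $d(p)<\varepsilon$ and $\rho(T|p)\ge f_0d(p)^{K-1}$.

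Let $Y=\{y\gg b:\bar p\cdot y<1-6\eta\}$ and fix $\bar y\in Y$. By Lemma 2 there is $\kappa>0$ such that

$$w(\bar y)<t-2\kappa,\qquad v(p)\ge t+2\kappa\ \text{ whenever }p\notin V\text{ and }p\cdot z\le1.\tag{5}$$

Since $v$ is continuous, the set $V^+=\{p\in V:d(p)>0,\ v(p)<t+\kappa\}$ is open and nonempty. Below, $c$ and $C$ denote positive constants that do not depend on $\lambda$, on $N$, or on the candidate preference.

*Step 2: an improvement.* Let $u$ be a continuous utility for a candidate with $u(b)\ge u(a)$. Let $M_1<M_2$ be the maxima of $u$ on $\{\bar p\cdot y\le1-4\eta\}$ and $\{\bar p\cdot y\le1-3\eta\}$. Put $T_\delta=\{y\in\mathbb R^K_+:y\ge z-\delta\mathbf 1\}$. Given the data, choose $\delta>0$ so small that:

- $p\cdot y>1-2\eta$ for all $p\in V$ and $y\in T_\delta$;
- each observed budget set that misses $T$ also misses $T_\delta$;
- each observed choice outside $T$ is outside $T_\delta$.

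For large $A$, the strictly increasing function

$$g(y)=M_2-\frac{M_2-M_1}{2+\mathbf 1\cdot y}-A\sum_k(z_k-y_k)_+$$

satisfies $g<M_2$ everywhere, $g>M_1$ on $T$, and $g<u(0)$ outside $T_\delta$. Then $u'=\max\{u,g\}$ represents a preference in $\mathcal C$.

Let $U(x)$ and $U'(x)$ be the weak upper contour sets of $x$ under $u$ and $u'$. Since $u'\ge u$, with equality outside $T_\delta$,

$$U'(x)\subset U(x)\cup T_\delta\quad\text{for all }x.\tag{6}$$

For a favorable observation $(p,x)$,

$$\{y:y\ge b\}\subset U(x),\qquad p\cdot b<1-6\eta,\qquad U'(x)\subset\{y:p\cdot y>1-5\eta\}.\tag{7}$$

The first claim holds because $u(b)\ge u(a)>u(x)$, and the second because $p\in V$. For the third, a bundle in $U'(x)$ either lies in $T_\delta$ or has $u(y)>M_1$. In the latter case $p\cdot y>(1-\eta)(1-4\eta)>1-5\eta$.

*Step 3: efficiency losses.* By (6), the loss does not rise on observations with $p\cdot z>1$. Nor does it rise when $p\in V$. Indeed, if $u(x)\ge M_2$ then $U'(x)=U(x)$. Otherwise $U(x)$ contains a bundle attaining $M_2$, which costs less than $(1+\eta)(1-3\eta)<1-2\eta$ and is thus cheaper than every bundle in $T_\delta$.

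By (7), the loss on a favorable observation falls by at least $\phi(6\eta)-\phi(5\eta)$. Hence

$$Q_N(u)-\inf_{\mathcal C}Q_N\ge\sum_{i\le N}h(p^i,x^i),\tag{8}$$

where

$$h(p,x)=[\phi(6\eta)-\phi(5\eta)]\,\mathbb 1\{p\in V,\ x\in T\}-\phi(1)\,\mathbb 1\{p\notin V,\ p\cdot z\le1\}.$$

This function does not depend on $u$. By (5), its conditional mean given $p$ is nonnegative when $v(p)<t+2\kappa$, and it is positive on $V^+$. By Lemma 1, the right side of (8) is at least

$$c\,G_N(t+\kappa)-C\,G_N(t+2\kappa)-o(N^{3/4}),\tag{9}$$

which tends to infinity if $Ce^{-\lambda\kappa}<c$.

*Step 4: the swaps loss.* By (6), passing to $u'$ adds volume at most $|T_\delta\cap B(p)|$ on any observation. By (7), on a favorable observation it removes the set $\{y\ge b:p\cdot y\le1-5\eta\}$, whose volume is at least $\eta^K|B(p)|$. Letting $\delta\to0$ and using (4), we obtain (8) with

$$h(p,x)=|B(p)|\big[\eta^K\,\mathbb 1\{p\in V,\ x\in T\}-d(p)^K\big].$$

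This function is in $L^2(\mu_0)$. For $p\in V$, its conditional mean is at least $|B(p)|\,d(p)^{K-1}(f_0\eta^K-\varepsilon)$, which is nonnegative, and positive on $V^+$. For $p\notin V$, it vanishes unless $v(p)\ge t+2\kappa$. So (9) applies again.

*Step 5: counting losses.* Let $n_1$ count the favorable observations, $n_2$ those with $x^j\in Y$, and $n_3$ those with $p^i\cdot z\le1$.

If observation $i$ is favorable and $x^j\in Y$, then $p^i\cdot x^j<1-5\eta$. By (7), the pair $(i,j)$ is charged under $u$ and not under $u'$. Conversely, if a pair is charged under $u'$ and not under $u$, then (6) gives $x^j\in T$, so both of its budget sets contain $z$. Therefore

$$Q_N(u)-\inf_{\mathcal C}Q_N\ge n_1n_2\min_{[5\eta,1]}\psi-n_3^2\sup\psi.\tag{10}$$

For prices near $p(\bar y)$ we have $v(p)<t-2\kappa$ and $\rho(Y|p)>0$. Also, $p\cdot z\le1$ implies $v(p)\ge t$. By Lemma 1, almost surely, for large $N$,

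$$n_1\ge c\,G_N(t+\kappa),\qquad n_2\ge c\,G_N(t-2\kappa),\qquad n_3\le2G_N(t).$$

The Cauchy–Schwarz inequality gives $G_N(t+\kappa)G_N(t-\kappa)\ge G_N(t)^2$. With new constants, the right side of (10) is therefore at least

$$G_N(t)^2\left[c\,\frac{G_N(t-2\kappa)}{G_N(t-\kappa)}-C\right],$$

which tends to infinity if $ce^{\lambda\kappa}>C$. ∎

*Proof of Theorem 1.* Given interior bundles $a\succ^\circ b$, apply Lemma 3 to each link of the chain in Lemma 2, and use the transitivity of $\succsim^N$. Doing so for finitely many pairs proves part 2. In part 1 we have $\lambda=\infty$, so the conclusion holds almost surely for all rational pairs at once. This is convergence to $\succsim^\circ$. ∎

## B Proof of Proposition 1

For $\succsim\in\mathcal C$, let $E(\succsim)=\{(x,y):y\succsim x\}$. For a set $S$ of pairs, let $S^\top=\{(y,x):(x,y)\in S\}$. A pair is *unordered* if neither $x\ge y$ nor $y\ge x$. Part 1 of the next lemma is the classical uniformity argument for monotone sets (Blum, 1955).

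**Lemma 4.** *Let finite measures $\Omega_N$ on $\mathbb R^K_{++}\times\mathbb R^K_{++}$ converge weakly to an absolutely continuous finite measure $\Omega$.*

1. *$\Omega_N(E(\succsim))\to\Omega(E(\succsim))$ uniformly on $\mathcal C$.*
2. *If $\succsim^n\to\succsim$, then $\Omega(E(\succsim^n))\to\Omega(E(\succsim))$.*
3. *Let $\succsim^0\in\mathcal C$. Suppose $\Omega(S)\ge\Omega(S^\top)$ for every Borel $S\subset\{(x,y):x\succ^0y\}$, strictly when $S$ is a nonempty open set of unordered pairs. If $\Omega_N(E(\succsim^N))\le\Omega_N(E(\succsim^0))+o(1)$, then $\succsim^N\to\succsim^0$.*

*Proof.* Take a cube outside which $\Omega$ has mass less than $\varepsilon$, and divide it into $k^{2K}$ equal half-open cells. The set $E(\succsim)$ is closed under raising $y$ and lowering $x$. Along a diagonal of cells on which all $y$-indices rise by one and all $x$-indices fall by one, at most one cell therefore meets both $E(\succsim)$ and its complement.

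There are at most $2Kk^{2K-1}$ diagonals, so these split cells have total volume $O(1/k)$. For large $k$ their $\Omega$-mass is less than $\varepsilon$, uniformly in $\succsim$. Since $\Omega_N\to\Omega$ on each cell and on the complement of the cube, part 1 follows.

A line parallel to $\mathbf 1$ meets each indifference set at most once, so indifferent pairs are Lebesgue null. Part 2 follows by dominated convergence.

For part 3, fix interior $a\succ^0b$ and suppose some $\succsim\in\mathcal C$ has $b\succsim a$. Let $S$ be the nonempty open set of interior pairs with $x\ll a$, $y\gg b$, and $x\succ^0y$. Every such $\succsim$ has $y\succ x$ on $S$, so these pairs are unordered. With $S'=\{(x,y):x\succ^0y,\ y\succ x\}\supset S$,

$$\Omega(E(\succsim))-\Omega(E(\succsim^0))=\Omega(S')-\Omega(S'^\top)\ge\Omega(S)-\Omega(S^\top)>0.$$

The bound does not depend on $\succsim$. By part 1, $a\succ^Nb$ for large $N$. ∎

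For a counting loss, $N^{-2}Q_N(\succsim)=\Omega_N(E(\succsim))$, where $\Omega_N$ puts mass $N^{-2}\psi(1-p^i\cdot x^j)$ on $(x^i,x^j)$. Suppose observations are i.i.d. with density (1). Their empirical distribution converges weakly almost surely, and so does its product with itself. The weight $\psi(1-p\cdot y)$ is bounded and is continuous outside the null set $\{p\cdot y=1\}$. So Lemma 4 applies almost surely, with

$$\Omega(dx,dy)=\bar m(x)\bar m(y)q(x,y)\,dx\,dy.\tag{11}$$

*Proof of Proposition 1.* Substituting $I$ for $\pi$ in (1) gives $e^{\beta u^\star(x)}(x_1x_2)^{-2}s_1s_2$. This is integrable because $\gamma>1$, so $I$ is integrable. Moreover, $s$ is independent of $x$. The odds $\omega=s_1/s_2$ have a positive density on $(0,\infty)$ and the same law as $1/\omega$.

Let $r_k=y_k/x_k$ and suppose $r_1<1<r_2$. For the MM loss, (3) gives

$$q(x,y)=\Pr\Big(\omega>\frac{r_2-1}{1-r_1}\Big),\qquad q(y,x)=\Pr\Big(\frac1\omega>\frac{r_2(1-r_1)}{r_1(r_2-1)}\Big).$$

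Thus $D(x,y)$ has the sign of

$$r_2(1-r_1)^2-r_1(r_2-1)^2=(r_2-r_1)(1-r_1r_2),$$

which is the sign of $x_1x_2-y_1y_2$. The case $r_2<1<r_1$ is symmetric, and $D(x,y)=1$ if $x>y$. Since $\bar m>0$ and the event $p'\cdot x=1$ is null, reliability follows from (11). Convergence follows from part 3 of Lemma 4. ∎

## C Proof of Theorem 2

Let $u$ be as in Definition 1, and suppose that no Lipschitzian preference has a lower value of $R$. We show that $u$ is balanced.

*Step 1: thin layers.* Let $\mu$ be the law of $(x,s)$, and let $\mathcal H$ be $(K-1)$-dimensional Hausdorff measure. The gradient of $u$ exists and is nonzero almost everywhere. By the coarea formula, $\mu=\int\mu_c\,dc$, where $\mu_c$ has density $m(x,s)/\|\nabla u(x)\|$ with respect to $\mathcal H\otimes ds$ on $\{x\gg0:u(x)=c\}\times\Sigma$. Let $\nu_c$ be its marginal on bundles. Almost every $c$ has two properties.

(a) The measure $\nu_c$ is finite and atomless, and its support contains every point of $\{u=c\}$ that lies in a regular set. Indeed, the part of the level set near such a point projects along $\mathbf 1$ onto a set with nonempty interior in $\mathbf 1^\perp$, so it has positive $\mathcal H$-measure.

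(b) Let $\tau=(u(x)-c)/\eta$. As $\eta\downarrow0$, the image under $(x,s)\mapsto(x,s,\tau)$ of $\eta^{-1}\mu$, restricted to the layer $\{c\le u\le c+\eta\}$, converges weakly to the product of $\mu_c$ and the uniform law on $[0,1]$.

To obtain (b), apply Lebesgue's differentiation theorem to $c\mapsto\int h\,d\mu_c$, for $h$ in a countable convergence-determining family of bounded continuous functions. For almost every $c$ and all $0\le\tau_1<\tau_2\le1$, it gives $\eta^{-1}\int_{c+\tau_1\eta}^{c+\tau_2\eta}\mu_t\,dt\to(\tau_2-\tau_1)\mu_c$ weakly. Fix a level $c$ satisfying (a) and (b).

*Step 2: reordering a layer.* Let $\xi$ be smooth, with compact support in $\mathbb R^K_{++}$. Set $u_\eta=u$ outside the layer. Inside it, set

$$u_\eta(x)=c+\eta\,\Gamma(\tau,\xi(x)),\qquad\Gamma(\tau,\xi)=\frac{\tau e^\xi}{\tau e^\xi+1-\tau}.$$

The map $\Gamma$ adds $\xi$ to the log-odds of $\tau$ and fixes $\tau=0$ and $\tau=1$.

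As a function of $u$ and $\xi$, the new utility has slope in $u$ between $e^{-\|\xi\|_\infty}$ and $e^{\|\xi\|_\infty}$, and is $\eta$-Lipschitz in $\xi$. Take a compact box in $\mathbb R^K_{++}$ containing the support of $\xi$, with constant $\delta$ from Definition 1. For $x\ge y$ in this box,

$$u_\eta(x)-u_\eta(y)\ge\big(\delta e^{-\|\xi\|_\infty}-\eta\|\nabla\xi\|_\infty\big)\|x-y\|.$$

Outside the box $u_\eta=u$. Hence $u_\eta$ represents a Lipschitzian preference for small $\eta$.

*Step 3: the change in loss.* Only pairs with both bundles in the layer can change order. Therefore $\eta^{-2}[R(u_\eta)-R(u)]$ is the integral of

$$\psi\Big(1-\sum_ks_k\frac{y_k}{x_k}\Big)\Big[\mathbb 1\{\Gamma(\tau',\xi(y))\ge\Gamma(\tau,\xi(x))\}-\mathbb 1\{\tau'\ge\tau\}\Big]$$

against two copies of the measure in (b), with variables $(x,s,\tau)$ and $(y,s',\tau')$.

The integrand is bounded and is almost everywhere continuous under the limit measure. To see this, note that $x\ne y$ almost everywhere by (a), and then $\sum_ks_ky_k/x_k\ne1$ for almost every $s$. Consequently

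$$\eta^{-2}[R(u_\eta)-R(u)]\to J(\xi)=\iint q(x,y)\,\Psi(\xi(y)-\xi(x))\,\nu_c(dx)\,\nu_c(dy).$$

Here $\Psi(d)=\Pr(L'+d\ge L)-\tfrac12$, where $L$ and $L'$ are the log-odds of independent uniform variables. The function $\Psi$ is continuous and odd, with limits $\pm\frac12$. Optimality gives $J(\xi)\ge0$ for every $\xi$. Since $J(-\xi)=-J(\xi)$, we conclude that $J(\xi)=0$.

*Step 4: balance.* Let $A$ and $A'$ be disjoint open balls in $\mathbb R^K_{++}$. By bounded convergence, $J$ also vanishes at $k(2\cdot\mathbb 1_A+\mathbb 1_{A'})$ and at $k(\mathbb 1_A+2\cdot\mathbb 1_{A'})$. Subtract these two equations and let $k\to\infty$. Only pairs with one bundle in each ball remain, so

$$\int_A\int_{A'}D(x,y)\,\nu_c(dy)\,\nu_c(dx)=0.$$

Shrinking the balls and using (a) gives $D(x,y)=0$ for distinct $x,y$ at level $c$ in a regular set. Any indifferent pair is a limit of pairs at levels satisfying (a) and (b), obtained by moving both bundles along $\mathbf 1$. By continuity, $u$ is balanced.

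Finally, by (11) and parts 1 and 2 of Lemma 4, almost surely every limit point in $\mathcal C$ of a sequence of estimators minimizes $R$. This proves the second statement. ∎

## D Proof of Theorem 3

It suffices to show that no preference is balanced. The other conclusions then follow from Theorem 2 and the uniform convergence of $N^{-2}Q_N$ to $R$.

*Case 1.* Under a smooth design, $\mathbb R^K_{++}$ is regular by (3) and dominated convergence. Moreover, $q$ is Lipschitz near each unordered pair. At such a pair, $\sum_ks_ky_k/x_k$ is a nonconstant affine function on $\Sigma$. Moving the pair by $\varepsilon$ thus changes the sign of the argument of $\psi$ only on a set of shares of measure $O(\varepsilon)$.

For $t\in[0,1]^2$, let

$$x=2\cdot\mathbf 1,\qquad y=x+t_1e_1-(1-t_1)e_2,\qquad z=x-(1-t_2)e_1+t_2e_2,$$

and define $\Phi(t)=(D(x,y),D(y,z),D(z,x))$. The three bundles are distinct, so $\Phi$ is continuous. On the boundary of the square, $y$ or $z$ dominates or is dominated by $x$, so $\Phi\ne0$ there.

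By the intermediate value theorem, each preference in $\mathcal C$ has $x\sim y\sim z$ for some $t$. Hence no preference is balanced if $\Phi$ has no zero. We show that the designs with this property form an open and dense set. Openness holds because changing $\log\pi$ by at most $\varepsilon$ multiplies $q$ by a factor between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$.

For density, consider designs proportional to $\pi\exp(\sum_{j\le n}\theta_jh_j)$, where the $h_j$ are smooth functions with compact support in $\mathbb R^K_{++}$. These designs are smooth and approach $\pi$ as $\theta\to0$. The derivative of $q(x,y)$ in $\theta_j$ is the covariance of $h_j(p)$ and $\psi(1-p\cdot y)$, conditional on the choice $x$. So $\partial_\theta\Phi$ is continuous in $(\theta,t)$.

Fix an interior $t$. Call a price *low* if $p\cdot y<p\cdot x<p\cdot z$, and *high* if the reverse inequalities hold. These cases occur when $p_1/p_2$ is small and large, respectively. Let $h_x$ be a small positive bump at a low price with $p\cdot x=1$, minus a small positive bump at a high price with $p\cdot x=1$. Scale the bumps so that $h_x$ has conditional mean zero given $x$. If their supports are small, they avoid the prices with $p\cdot y=1$ or $p\cdot z=1$. Define $h_y$ and $h_z$ in the same way.

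At $\theta=0$, the function $h_x$ raises $q(x,y)$ and lowers $q(x,z)$. The function $h_y$ lowers $q(y,x)$ and $q(y,z)$, and $h_z$ raises $q(z,x)$ and $q(z,y)$. The other values are unaffected. The Jacobian of $\Phi$ in these three directions therefore has sign pattern

$$\begin{pmatrix}+&+&0\\0&-&-\\+&0&+\end{pmatrix},$$

and its determinant is negative.

The zeros of $\Phi$ at $\theta=0$ form a compact subset of the open square. We can thus collect finitely many such triples into one family $h_1,\dots,h_n$ so that, at each zero, some three coordinates of $\theta$ have an invertible Jacobian.

Near each such zero, $\Phi$ is Lipschitz, and any solution of $\Phi=0$ has those three coordinates equal to a Lipschitz function of $t$ and the other $n-3$ coordinates. The values of $\theta$ admitting a local solution then lie in a Lipschitz image of a subset of $\mathbb R^{n-1}$, which is null in $\mathbb R^n$. For small $\theta$, finitely many of these neighborhoods contain all solutions. Hence $\Phi$ has no zero for almost every small $\theta$.

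*Case 2.* Choose units so that $\underline p=\mathbf 1$. Parametrize the interior of $B(\mathbf 1)$ by

$$x_k(\zeta)=\frac{e^{\zeta_k}}{1+\sum_je^{\zeta_j}},\qquad\zeta\in\mathbb R^K.$$

Adding $t\mathbf 1$ to $\zeta$ moves the bundle outward along a ray, toward the frontier as $t\to\infty$.

Let $x=x(\zeta)$ and $\varepsilon=1-\mathbf 1\cdot x$. Up to a null set, the prices $p\ge\mathbf 1$ with $p\cdot x=1$ are $p_k=1+\varepsilon\sigma_k/x_k$, for $\sigma\in\Sigma$. Since $x_k/\varepsilon=e^{\zeta_k}$, substitution shows that

$$p\cdot x(\zeta+d)<1\iff\sum_k\sigma_ke^{d_k}<1.$$

Given the choice $x(\zeta+t\mathbf 1)$, the law of $\sigma$ converges in total variation to the uniform law as $t\to\infty$, uniformly for $\zeta$ in bounded sets. This follows from (1), because $\pi$ and $f$ are continuous and positive. For the same reason, each bounded open set of values of $\zeta$, shifted by a large $t\mathbf 1$, gives a regular set of bundles. Thus, uniformly for bounded $\zeta$ and $d$,

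$$D\big(x(\zeta+t\mathbf 1),\,x(\zeta+d+t\mathbf 1)\big)\to H(d)=\Pr\Big(\sum_k\sigma_ke^{d_k}<1\Big)-\Pr\Big(\sum_k\sigma_ke^{-d_k}<1\Big),\tag{12}$$

with $\sigma$ uniform on $\Sigma$.

If $d$ is not a multiple of $\mathbf 1$, then $r\mapsto H(d+r\mathbf 1)$ decreases continuously and strictly from $1$ to $-1$ on $[-\max_kd_k,\,-\min_kd_k]$, and is constant on either side. Let $\tau(d)$ be its zero, and set $\tau(r\mathbf 1)=-r$. For every $d$, the sign of $H(d+r\mathbf 1)$ is that of $\tau(d)-r$.

Suppose $\succsim$ is balanced. We claim that, for all $\zeta$ and $d$ and all $r>\tau(d)$,

$$x(\zeta+d+(r+t)\mathbf 1)\succ x(\zeta+t\mathbf 1)\quad\text{for large }t,\tag{13}$$

with the opposite ranking if $r<\tau(d)$.

To prove (13), join $d+r\mathbf 1$ to $\mathbf 1$ by first moving up along $\mathbf 1$ into $\mathbb R^K_{++}$ and then moving in a straight line. On this compact path, $H$ is negative and bounded away from zero. By (12) and balance, for large $t$ no bundle on the corresponding path is indifferent to $x(\zeta+t\mathbf 1)$. The last bundle is strictly better by monotonicity, so all of them are. The opposite ranking follows from a path to $-\mathbf 1$.

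Transitivity now forces $\tau(d+d')=\tau(d)+\tau(d')$. If the left side were larger, we could choose $r>\tau(d)$ and $r'>\tau(d')$ with $r+r'<\tau(d+d')$, and (13) would give a strict cycle. The other inequality is excluded in the same way.

Since $\tau$ is also invariant under permutations of coordinates, $K\tau(re_1)=\tau(r\mathbf 1)=-r$. Thus $H(r(e_1-\mathbf 1/K))=0$ for all $r>0$. Letting $r\downarrow0$ gives

$$0=\Pr(\sigma_1<1/K)-\Pr(\sigma_1>1/K)=1-2(1-1/K)^{K-1}.$$

For $K\ge3$ the right side is at least $1/9$, a contradiction. ∎

## E Proof of Proposition 2

Write $L(p,x,u)$ for the loss on one observation. Take $\bar p$ in the support of the design $\pi$, and define the bounded, strictly concave utilities

$$u_1(x)=-\sum_ke^{-\bar p_kx_k},\qquad u_2(x)=u_1(x)-Ae^{-\bar p\cdot x},\qquad A>0.$$

On $F(\bar p)$ they differ by a constant. On that frontier, $L(\bar p,\cdot,u_1)$ is a strictly decreasing function of $u_1$, while $L(\bar p,\cdot,u_2)\to0$ uniformly as $A\to\infty$. For large $A$, the continuous function

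$$c(p)=\operatorname{Cov}_{\ell_p}\big(u_2,\ L(p,\cdot,u_2)-L(p,\cdot,u_1)\big)$$

is therefore positive at $\bar p$. It is integrable, so there is a bounded, continuous, positive $\beta_0$ with $\int\beta_0c\,d\pi>0$.

Compare the expected losses of $u_1$ and $u_2$ under uniform choice from each frontier. If that of $u_1$ is strictly larger, take $u^\star=u_1$ and a small constant $\beta$. Otherwise take $u^\star=u_2$ and $\beta=t\beta_0$ with $t>0$ small. In this second case, the expected loss of $u_2$ minus that of $u_1$ is nonnegative at $t=0$ and has derivative $\int\beta_0c\,d\pi>0$ there. Either way, the other utility has a strictly smaller expected loss than $u^\star$.

It remains to pass to estimators. Let $C_n=[1/n,n]^K$. For $x\in C_n$, let $L_n(p,x)$ be the loss computed with the upper contour set of $x$ replaced by

$$\{x\}\cup\{y\in C_n:u^\star(y)\ge u^\star(x)+1/n\}.$$

Set $L_n=0$ for $x\notin C_n$. For interior $x$, $L_n$ increases to $L(p,x,u^\star)$.

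Suppose $\succsim^N\to\succsim^\star$ along a subsequence. For each $n$, the loss of $\succsim^N$ on every observation is then eventually at least $L_n$. The strong law and monotone convergence give $\liminf N^{-1}Q_N(\succsim^N)\ge\mathbb EL(p,x,u^\star)$ along that subsequence. This contradicts Definition 3, since the other utility does strictly better. ∎

## F Proof of Theorem 4

Density of the budgets makes each $i_n$ finite, and the empirical distribution of the selected budgets converges weakly to $\bar\pi$. Whether an observation is selected is determined before its choice is made.

Let $\Omega_n$ be the average, over $j\le n$, of the product of the point mass at $x^{i_j}$ and $\ell_{p^{i_j}}$. Then $S_n(\succsim)=\Omega_n(E(\succsim))$. For bounded continuous $h$, the function

$$\bar h(p)=\iint h(x,y)\,\rho(dx|p)\,\ell_p(dy)$$

is continuous, by Scheffé's lemma in share coordinates. The strong law for bounded martingale differences gives $\int h\,d\Omega_n-n^{-1}\sum_{j\le n}\bar h(p^{i_j})\to0$ almost surely. Applying this to a countable convergence-determining family shows that, almost surely, $\Omega_n$ converges weakly to

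$$\Omega=\int\rho(\cdot|p)\otimes\ell_p\ \bar\pi(p)\,dp.$$

This measure is absolutely continuous. If $s$ and $s'$ are the shares of $x$ and $y$, then $(x,s,s')$ has a density and $\log y_k=\log x_k+\log s'_k-\log s_k$. On $\Sigma\times\Sigma$, the differential of $(s,s')\mapsto\log s'-\log s$ has image $s^\perp+s'^\perp$. This equals $\mathbb R^K$ unless $s=s'$, which is a null event.

For a Borel set $S\subset\{(x,y):x\succ^\star y\}$, Assumption 2 gives

$$\Omega(S)-\Omega(S^\top)=\int\!\!\iint_S\big[f(x|p)-f(y|p)\big]\,\ell_p(dx)\,\ell_p(dy)\,\bar\pi(p)\,dp\ \ge0.$$

Any unordered pair lies on a common frontier with strictly positive prices. So if $S$ is a nonempty open set of unordered pairs, the corresponding set of $(p,s,s')$ is open and nonempty, and the inequality is strict.

Part 3 of Lemma 4 now gives convergence to $\succsim^\star$. The weak inequality also shows that $\succsim^\star$ minimizes $\Omega(E(\cdot))$ on $\mathcal C$. By part 1 of that lemma, $\inf_{\mathcal C}S_n$ and $S_n(\succsim^\star)$ both converge to $\Omega(E(\succsim^\star))$. ∎
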